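\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\begin{document}
\title{The Non-Degraded Poisson Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy capacity of the peak-limited, continuous-time Poisson wiretap channel was found by Laourine and Wagner for a degraded eavesdropper, and by Shende and Wagner for a more capable legitimate receiver. This paper determines it for all gains and dark currents, with or without an additional average power constraint. The answer is explicit up to the roots of two scalar equations and, under an average constraint, a one-dimensional maximization. It may require an intensity strictly between zero and the peak, and it can be positive when the earlier on-off formula gives zero. We derive it from a capacity formula that holds for any finite number of transmit apertures and photodetectors. In that generality we also prove semantic security, an exponential strong converse, and an $O(\sqrt T)$ remainder for codes of duration $T$ whose fixed positive error and leakage tolerances sum to less than one. Under the peak constraint alone, we further obtain the rate-equivocation region with a common message, and the secrecy capacity under locally bounded ergodic fading known to all terminals.
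\end{abstract}

\section{Introduction}
A message can be kept secret without a shared key by exploiting a difference between the channel of the intended receiver and that of an eavesdropper. Wyner \cite{Wyner1} found the largest rate at which this is possible for degraded discrete memoryless channels, and Csisz\'ar and K\"orner \cite{CK} removed the degradedness assumption. For direct detection optical links the natural model is the continuous-time Poisson channel \cite{Kabanov,Davis,Wyner2}. In its wiretap version, an input $X_t\in[0,1]$ produces photon arrivals at rate $A_yX_t+\lambda_y$ at the legitimate receiver and at rate $A_zX_t+\lambda_z$ at the eavesdropper.

Write $\phi_u(x)=(A_ux+\lambda_u)\ln(A_ux+\lambda_u)$ for $u\in\{y,z\}$, and $K=\phi_y-\phi_z$. Laourine and Wagner \cite{LW} proved that if $A_y\ge A_z$ and $\lambda_y/A_y\le\lambda_z/A_z$, so that the channel is degraded, then the secrecy capacity is
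\begin{equation}\label{ook}
\max_{0\le\alpha\le1}\ \big[\alpha K(1)+(1-\alpha)K(0)-K(\alpha)\big].
\end{equation}
This is the rate of on-off signaling with duty cycle $\alpha$. They left three problems open: non-degraded channels, fading, and multiple-input multiple-output (MIMO) channels. As an example of the first, they singled out an eavesdropper who collects less light but has no dark current.

Han, Endo and Sasaki \cite{HES} added a cost constraint, stronger secrecy criteria and exponents in the degraded case, through a discretized channel. Shende and Wagner \cite{SW} showed that in continuous time the legitimate receiver is more capable if and only if it is less noisy, and that both conditions are equivalent to convexity of $K$. They extended (\ref{ook}) to that case. If $K$ is concave, their ordering result makes the secrecy capacity zero. Related work treats the Poisson broadcast channel \cite{KNE}, a slotted on-off wiretap model evaluated numerically \cite{Endo}, and the degraded discrete-time Poisson wiretap channel \cite{SR}. To our knowledge, the secrecy capacity has remained undetermined when $K$ is neither convex nor concave.

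This paper removes every ordering assumption. Theorem \ref{scalar} gives the secrecy capacity for all $(A_y,\lambda_y,A_z,\lambda_z)$ and identifies exactly when (\ref{ook}) falls short. Theorem \ref{general} gives the secrecy capacity of peak-limited MIMO channels with an optional affine cost constraint, and strengthens both the direct part and the converse. Without a cost constraint, Theorems \ref{bcc} and \ref{three} give the rate-equivocation region, and Theorem \ref{fading} treats locally bounded ergodic fading known to all terminals.

The idea of the converse is easiest to see in white Gaussian noise. Suppose that the two receivers have signal-to-noise ratios $s_y$ and $s_z$. Let $N_\theta$ be a pair of observations of the input, in independent noises, at ratios $\theta s_y$ and $(1-\theta)s_z$. As $\theta$ moves from $0$ to $1$, the eavesdropper turns into the legitimate receiver. For a message $U$, differentiating $I(U;N_\theta)$ with the relation between information and estimation \cite{GSV1} gives
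\begin{equation}\label{idea}
I(U;Y)-I(U;Z)=\int_0^1\!\!\int_0^T\E\Big[K\big(\E[X_t|U,N_\theta]\big)-K\big(\E[X_t|N_\theta]\big)\Big]dt\,d\theta,
\end{equation}
where for the moment $K(x)=(s_y-s_z)x^2/2$. The integrand is an averaged Jensen gap of $K$, so the largest Jensen gap bounds the secrecy rate. We show that (\ref{idea}) holds for Poisson channels with $K=\phi_y-\phi_z$, when $N_\theta$ is obtained by thinning the two photon streams. Unlike a quadratic, this $K$ can change curvature. The transmitter then gains by avoiding some of the intensities at which the eavesdropper is the more sensitive receiver.

Several ingredients come from earlier work. The Poisson derivative formula for one receiver is due to Guo, Shamai and Verd\'u \cite{GSV2}. For the scalar channel, the sum identity of \cite[Theorem 2]{SW} yields a formula of the same shape as (\ref{idea}), with the past of $Y$ and the future of $Z$ in place of $N_\theta$; it could replace ours in the scalar weak converse. Tangent constructions for the optimal auxiliary variable were used by Ozel and Ulukus \cite{OU} for binary-input wiretap channels, and concave envelopes were applied to Poisson channels in \cite{KNE}. The need for two auxiliary variables under a cost constraint was shown for discrete channels in \cite{Sree}.

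Strong converses for finite wiretap channels appear in \cite{HTW,GW,TW}, and a strong converse exponent for finite-dimensional channels in \cite{CHT}. Those results do not directly cover a channel with waveform inputs and unlimited bandwidth. Our proof combines a change of measure, in the spirit of Tyagi and Watanabe \cite{TW}, with concentration of information densities, in the spirit of Polyanskiy and Verd\'u \cite{PV}. Its main estimate is a variance bound that holds for every code, even with zero dark current.

Section II states the model and the main results. Sections III and IV prove achievability and the converse. Section V treats the rate-equivocation region, Section VI treats fading, and Section VII concludes. The scalar optimizations are carried out in the appendices.

\section{Problem and Result Statement}
The input $X=\{X_t,0\le t\le T\}$ is a measurable waveform with values in a compact convex set $\X\subset\mathbb R^n$. For example, $\X=[0,1]^n$ describes $n$ peak-limited apertures. The legitimate receiver and the eavesdropper own disjoint finite sets of detectors $\D_y$ and $\D_z$, with $d$ detectors in all. Detector $j$ has an affine rate function $r_j:\X\to[0,B]$, where $B>0$, and we put $\beta=dB$.

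Given $X$, the detectors observe independent Poisson processes with rates $r_j(X_t)$. The outputs of $\D_y$ form $Y$, and those of $\D_z$ form $Z$. Our criteria involve each receiver separately, so the conditional independence of $Y$ and $Z$ is no restriction. With $0\ln0=0$, define
\[
\phi_u(x)=\sum_{j\in\D_u}r_j(x)\ln r_j(x),\qquad K=\phi_y-\phi_z .
\]
A cost is an affine function $c:\X\to[0,\infty)$ that vanishes at some $x^\circ\in\X$. For a budget $\Gamma\in(0,\infty]$, every transmitted waveform must satisfy $\int_0^Tc(X_t)dt\le\Gamma T$. The \emph{scalar channel} is the case $\X=[0,1]$ and $c(x)=x$, with one detector per receiver of rate $A_ux+\lambda_u$, where $A_u>0$ and $\lambda_u\ge0$.

Call $(W,V)$ a \emph{martingale pair} if $W$ and $V$ take values in $\X$ and $\E[V|W]=W$.

\begin{lemma}\label{compact}
The vectors $(\E V,\E\phi_y(V),\E\phi_z(V),\E\phi_y(W),\E\phi_z(W))$ of all martingale pairs form a compact convex set. Each is attained by a pair taking finitely many values.
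\end{lemma}
\begin{IEEEproof}
The first three entries range over the convex hull of the compact graph of $(\phi_y,\phi_z)$. This hull is compact, and each of its points comes from a finitely supported law. Pairs with constant $W$ therefore give a compact set $\mathcal A$, a continuous image of this hull. Conditioning on $W$ shows that the vector of any pair lies in the convex hull of $\mathcal A$. Conversely, a finite mixture of martingale pairs is a martingale pair.
\end{IEEEproof}

We may thus define
\begin{equation}\label{C}
C(\Gamma)=\max\big\{\E[K(V)-K(W)]:\ (W,V)\text{ a martingale pair},\ \E c(V)\le\Gamma\big\}.
\end{equation}
Let $\hat K(x)=\max\{\E K(V):\E V=x\}$ be the upper concave envelope of $K$, and let $G=\hat K-K$. Optimizing $V$ given $W$ shows that
\begin{equation}\label{CG}
C(\Gamma)=\max_{W:\ \E c(W)\le\Gamma}\E G(W),\qquad C(\infty)=\max_{x\in\X}G(x).
\end{equation}

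An $(M,T)$ code consists of a stochastic encoder, which maps a message $U\in\{1,\dots,M\}$ to an admissible waveform, and a decoder $D_T$. Unless stated otherwise, $U$ is uniform. We write $P_e=\Pr(D_T(Y)\ne U)$. The following definition is that of \cite{LW}.

\begin{definition}
A rate $R$ is \emph{achievable} if, for each $\epsilon>0$ and all large $T$, some $(M,T)$ code has $\ln M\ge(R-\epsilon)T$, $P_e\le\epsilon$ and $I(U;Z)\le\epsilon T$. The \emph{secrecy capacity} $C_s(\Gamma)$ is the supremum of these rates, and $C_s=C_s(\infty)$.
\end{definition}

For finer statements we use total variation distance, $\|P-Q\|=\sup_E|P(E)-Q(E)|$. The leakage of a code relative to a law $Q$ is
\[
\delta_Q=\frac1M\sum_{m=1}^M\|P_{Z|U=m}-Q\|.
\]
Let $M^*(T,\epsilon,\delta)$ be the largest size of a code with $P_e\le\epsilon$ and $\delta_Q\le\delta$ for some $Q$.

For the scalar channel, $K''(x)$ has the sign of the affine function
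\[
\ell(x)=A_y^2(A_zx+\lambda_z)-A_z^2(A_yx+\lambda_y).
\]
The results of \cite{LW,SW} leave open the case $\ell(0)\ell(1)<0$. Our main result covers all cases.

\begin{theorem}\label{scalar}
Consider the scalar channel. If $\ell(0)\le0$ and $\ell(1)\le0$, then $C_s(\Gamma)=0$. Otherwise define levels $a<b$ as follows.
\begin{enumerate}
\item If $\ell(0)<0<\ell(1)$ and $K'(0^+)>K(1)-K(0)$, then $b=1$ and $a$ is the unique root in $(0,1)$ of
\[K(a)+(1-a)K'(a)=K(1).\]
\item If $\ell(0)>0>\ell(1)$ and $K'(1)<K(1)-K(0)$, then $a=0$ and $b$ is the unique root in $(0,1)$ of
\[K(b)-bK'(b)=K(0).\]
\item In all remaining cases, $a=0$ and $b=1$.
\end{enumerate}
Let $\alpha^*$ be the unique root in $(a,b)$ of $K'(\alpha^*)=\frac{K(b)-K(a)}{b-a}$. Then
\begin{equation}\label{closed}
C_s=(A_y-A_z)(\alpha^*-a)+\lambda_z\ln\frac{A_z\alpha^*+\lambda_z}{A_za+\lambda_z}-\lambda_y\ln\frac{A_y\alpha^*+\lambda_y}{A_ya+\lambda_y}>0,
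\end{equation}
where a term with $\lambda_u=0$ is zero. This equals (\ref{ook}) in case 3 and strictly exceeds it in cases 1 and 2. Under an average power constraint,
\begin{equation}\label{avg}
C_s(\Gamma)=\max_{a<x\le b}\ \min\Big\{1,\frac\Gamma x\Big\}\left[\frac{(b-x)K(a)+(x-a)K(b)}{b-a}-K(x)\right].
\end{equation}
\end{theorem}

An optimal input switches rapidly between the intensities $a$ and $b$, and an average constraint may add a period of silence. Appendix A derives Theorem \ref{scalar} from the next result.

\begin{theorem}\label{general}
For every channel in the model above and every $\Gamma\in(0,\infty]$,
\[C_s(\Gamma)=C(\Gamma).\]
This quantity is positive if and only if $K$ is not concave on $\X$. Moreover:
\begin{enumerate}
\item[(a)] If $R<C(\Gamma)$, there is $\gamma>0$ such that, for all large $T$, some code with $M\ge e^{RT}$ has error probability at most $e^{-\gamma T}$ for every message and $I(U;Z)\le e^{-\gamma T}$ for every distribution of $U$.
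\item[(b)] For fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1$, we have $\ln M^*(T,\epsilon,\delta)=TC(\Gamma)+O(\sqrt T)$.
\item[(c)] If $R>C(\Gamma)$, there is $\gamma>0$ such that every code with $M\ge e^{RT}$ has $P_e+\delta_Q\ge1-3e^{-\gamma T}$ for every $Q$.
\end{enumerate}
\end{theorem}

The positivity criterion follows from (\ref{CG}). If $K$ is concave, then $G=0$. Otherwise $G(x)>0$ for some $x$, and $W$ may equal $x$ with small probability and $x^\circ$ with the remaining probability.

\textbf{An eavesdropper without dark current:} Take the scalar channel with $\lambda_z=0<\lambda_y$, the example posed in \cite{LW}. Here $\ell(0)<0$ and $K'(0^+)=\infty$. Hence
\[
C_s>0\quad\Longleftrightarrow\quad A_z<\frac{A_y^2}{A_y+\lambda_y},
\]
and case 1 applies throughout this range. The transmitter should keep a constant floor $a>0$, which supplies the noise that the eavesdropper's detector lacks. By contrast, Appendix A shows that (\ref{ook}) is positive only if $A_z<A_y-\lambda_y\ln(1+A_y/\lambda_y)$. For $A_y=\lambda_y=1$ and $1-\ln2\le A_z<1/2$, the on-off formula is therefore zero while $C_s>0$. As $\lambda_y/A_y\to\infty$, the ratio of the two thresholds on $A_z$ tends to $2$.

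We close this section with a standard likelihood formula. Let $S=[0,T]\times(\D_y\cup\D_z)$, with Lebesgue measure on each copy of $[0,T]$. For $\sigma=(t,j)$ put $\Lambda(\sigma)=r_j(X_t)$. Fix $\kappa:S\to[0,1]$, and let $N$ be Poisson with intensity $\kappa\Lambda$ given $X$. Relative to the Poisson law with intensity $\kappa$, the density of $N$ at a finite configuration $\omega$ is
\begin{equation}\label{density}
f(\omega)=\E\Big[e^{\int_S\kappa(1-\Lambda)}\prod_{\sigma\in\omega}\Lambda(\sigma)\Big].
\end{equation}
Writing $\omega+\sigma$ for the configuration with one more point, Bayes' rule gives
\begin{equation}\label{bayes}
f(\omega+\sigma)=f(\omega)\,\E[\Lambda(\sigma)|N=\omega].
\end{equation}
Both formulas also hold conditionally on a message.

\section{Achievability of $C_s$}
We use random waveforms on short slots, and first estimate their information densities.

\textbf{Random waveforms:} Let $\xi$ take finitely many values, each with probability at least $p>0$, and let $x(t,\xi)\in\X$ be measurable. Divide $[0,T]$ into slots of length $\Delta\le1$, draw an independent copy $\xi_k$ for slot $k$, and send $x(t,\xi_k)$ during that slot. Let $\imath_u$ be the information density between the array $(\xi_k)$ and the full output of receiver $u$. Put
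\[
I_u=\int_0^T\big[\E\phi_u(x(t,\xi))-\phi_u(\E x(t,\xi))\big]dt,\qquad \varepsilon_g=\exp\Big(-\frac{g^2}{12\beta T}\Big).
\]

\begin{lemma}\label{tails}
If $\Delta$ is below a positive threshold depending only on $T,\beta,p$, then for $0<g\le3\beta T$,
\[
\Pr(\imath_y\le I_y-g)\le2\varepsilon_g,\qquad\Pr(\imath_z\ge I_z+g)\le2\varepsilon_g .
\]
\end{lemma}
\begin{IEEEproof}
Fix a receiver, a slot and $|s|\le1/2$, and let $\imath$ be the information density of that slot. Integrals below run over this slot and this receiver's detectors. Constants in $O(\cdot)$ depend only on $\beta$ and $p$. Put $\nu=\int\Lambda\le\beta\Delta$, $\bar\Lambda=\E\Lambda$ and $\rho=\Lambda/\bar\Lambda$, ignoring points where $\bar\Lambda=0$. Since $\Lambda\le B$, we have $\bar\Lambda(1+\E\rho^2)\le2B$.

We split $\E e^{s\imath}$ according to the number of photons. The empty configuration contributes
\[
\E[e^{-(1+s)\nu}](\E e^{-\nu})^{-s}=1-\int\bar\Lambda+O(\Delta^2).
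\]
Configurations with one photon contribute
\[
\int\E[(\Lambda e^{-\nu})^{1+s}](\E[\Lambda e^{-\nu}])^{-s}=\int\bar\Lambda\,\E\rho^{1+s}+O(\Delta^2).
\]
The event $E_2$ of two or more photons has probability $O(\Delta^2)$, and its contribution is also $O(\Delta^2)$. Indeed, $e^{s\imath}\le1/p$ for $s\ge0$. For $s<0$ we have $e^{s\imath}\le1+e^{-\imath}$ and $\E[e^{-\imath}1_{E_2}]\le\Pr(E_2)$. Thus
\[
\E e^{s\imath}=1+\int\Psi(s)+O(\Delta^2),\qquad\Psi(s)=\bar\Lambda(\E\rho^{1+s}-1).
\]
Now $\Psi(0)=0$, $\Psi'(0)=\E[\Lambda\ln\Lambda]-\bar\Lambda\ln\bar\Lambda$, and
\[
\Psi''(s)=\bar\Lambda\,\E[\rho^{1+s}\ln^2\rho]\le16e^{-2}\bar\Lambda(1+\E\rho^2)\le6B.
\]
The slots are independent, so $\ln\E e^{s\imath_u}\le sI_u+3\beta Ts^2+O(T\Delta)$. Choose $\Delta$ so that the last term is at most $\ln2$, and apply Chernoff's bound with $s=\pm g/(6\beta T)$.
\end{IEEEproof}

\begin{theorem}\label{direct}
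Let $0<g\le3\beta T$, and let $M\le e^{TC(\Gamma)-5g}$ be a positive integer. There are an $(M,T)$ code and a law $Q$ such that, for every message $m$,
\[
\Pr(D_T(Y)\ne m|U=m)+\|P_{Z|U=m}-Q\|\le20\varepsilon_g .
\]
\end{theorem}
\begin{IEEEproof}
We first analyze a general ensemble, which will be used again in Section VI. Take random waveforms as in Lemma \ref{tails}, and numbers $L_y\le I_y$ and $L_z\ge I_z$.

\textbf{Encoding:} Let $M'\le2e^{L_y-L_z-5g}$ and $M_z=\lceil e^{L_z+3g}\rceil\le2e^{L_z+3g}$. For each of $M'$ messages, draw $M_z$ independent arrays. The encoder chooses uniformly among the arrays of its message.

\textbf{Decoding:} The receiver looks for a unique array whose information density with $Y$ exceeds $L_y-g$.

\textbf{Analysis of $P_e$:} An array independent of $Y$ passes this test with probability at most $e^{-(L_y-g)}$. The expected error probability is therefore at most
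\[2\varepsilon_g+M'M_ze^{-L_y+g}\le2\varepsilon_g+4e^{-g}.\]

\textbf{Analysis of the leakage:} Let $Q$ be the law of $Z$ under one random waveform. The soft covering bound \cite{Hayashi,Cuff} states that, for every real $v$,
\[
\E\|P_{Z|U=m}-Q\|\le\Pr(\imath_z>v)+\tfrac12\sqrt{e^v/M_z}.
\]
It follows by splitting each likelihood ratio at $e^v$ and bounding the variance of the lower part. For $v=L_z+g$, the right side is at most $2\varepsilon_g+e^{-g}/2$. Since $e^{-g}\le\varepsilon_g$, we obtain
\begin{equation}\label{ensemble}
\E[P_e+\delta_Q]\le9\varepsilon_g .
\end{equation}

\textbf{Choice of waveforms:} Let $(W,V)$ be a finitely valued maximizer in (\ref{C}). Let $\xi$ list one independent sample from each conditional law $P_{V|W=w}$. Give each $w$ an interval of length $T\Pr(W=w)$, and let $x(t,\xi)$ be the corresponding sample on that interval. Then $I_y-I_z=TC(\Gamma)$. We take $L_u=I_u$ and $M'=2M$.

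\textbf{The cost constraint:} Suppose $\Gamma<\infty$. The total cost $\mathsf c$ of a random waveform has mean at most $\Gamma T$ and variance at most $T\Delta\max c^2$. Replace each waveform $X$ by $x^\circ+\vartheta(X-x^\circ)$, where $\vartheta=\min\{1,\Gamma T/\mathsf c\}$, and keep the decoder and $Q$ unchanged. The new waveforms are admissible.

The total variation distance between two Poisson laws is at most the $L^1$ distance between their intensities. Each output law thus moves by at most $\beta T(1-\vartheta)$. Moreover,
\[\E(1-\vartheta)\le\frac{\E(\mathsf c-\Gamma T)^+}{\Gamma T}\to0\quad\text{as }\Delta\to0.\]
For small $\Delta$, some admissible code therefore has $P_e+\delta_Q\le10\varepsilon_g$. Keeping the better half of its messages proves the theorem.
\end{IEEEproof}

Taking $g=\sqrt{12\beta T\ln(20/\min\{\epsilon,\delta\})}$ gives the lower bound in Theorem \ref{general}(b). When $C(\Gamma)=0$, a single message suffices.

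For part (a), recall that two laws on $M$ points at distance $v$ have entropies within $v\ln M+H(v)$, where $H$ is binary entropy. This is Fano's inequality applied to a maximal coupling. Applying it to $P_U$ and $P_{U|Z}$ and averaging gives
\begin{equation}\label{tvmi}
I(U;Z)\le v\ln M+H(v),\qquad v=\|P_{UZ}-P_U\times P_Z\|\le2\sum_mP_U(m)\|P_{Z|U=m}-Q\|.
\end{equation}
For the code of Theorem \ref{direct}, $v\le40\varepsilon_g$ under every $P_U$. Choosing $g=T\min\{(C(\Gamma)-R)/6,\,3\beta\}$ proves part (a), and in particular $C_s(\Gamma)\ge C(\Gamma)$.

\section{The Converse for the Secrecy Capacity}
We first establish (\ref{idea}), in a form that also serves Section V. Write $J_u(V)=\E\phi_u(V)-\phi_u(\E V)$.

\begin{lemma}\label{interp}
Let $U_0$ and $U$ take finitely many values, with any joint law, and let $(U_0,U)\to X\to(Y,Z)$ be a Markov chain. There is a martingale pair with $\E V=\frac1T\int_0^T\E X_t\,dt$ such that
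\begin{align}
I(U;Y|U_0)-I(U;Z|U_0)&=T\,\E[K(V)-K(W)],\label{id}\\
I(U_0;Y)\le TJ_y(W),\qquad I(U_0,U;Y)&\le TJ_y(V),\label{by}\\
I(U_0;Z)\le TJ_z(W),\qquad I(U_0,U;Z)&\le TJ_z(V).\label{bz}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\kappa_\theta$ equal $\theta$ on the detectors in $\D_y$ and $1-\theta$ on those in $\D_z$, and let $\dot\kappa=\pm1$ be its derivative. Form $N_\theta$ by keeping each photon $\sigma$ independently with probability $\kappa_\theta(\sigma)$. Then $N_0=Z$ and $N_1=Y$.

Let $\pi_\theta$ be the Poisson law with intensity $\kappa_\theta$, and let $f_\theta$ be the density (\ref{density}). The relative entropy of the law of $N_\theta$ with respect to $\pi_\theta$ is
\begin{equation}\label{series}
\Phi(\theta)=e^{-\int\kappa_\theta}\sum_{k\ge0}\frac1{k!}\int_{S^k}(f_\theta\ln f_\theta)(\sigma_1,\dots,\sigma_k)\prod_{i=1}^k\kappa_\theta(\sigma_i)\,d\sigma_i .
\end{equation}
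From (\ref{density}),
\[
\partial_\theta f_\theta(\omega)=-\int_S\dot\kappa(\sigma)[f_\theta(\omega+\sigma)-f_\theta(\omega)]d\sigma .
\]
The zero set of $f_\theta$ does not depend on $\theta$. On $S^k$ we have $f_\theta\le e^{dT}B^k$ and $|\partial_\theta f_\theta|\le dT(1+B)f_\theta$. Hence $f_\theta\ln f_\theta$ and its derivative grow at most exponentially in $k$, uniformly in $\theta\in[0,1]$, and (\ref{series}) can be differentiated term by term. With $f=f_\theta(\omega)$ and $f^+=f_\theta(\omega+\sigma)$, this gives
\[
\Phi'(\theta)=\int_S\dot\kappa(\sigma)\,\E_{\pi_\theta}\big[f^+\ln f^+-f\ln f-(1+\ln f)(f^+-f)\big]d\sigma .
\]
When $f=0$ we also have $f^+=0$, and the bracket is read as zero. By (\ref{bayes}), the bracket equals $f(\hat\Lambda\ln\hat\Lambda-\hat\Lambda+1)$, where $\hat\Lambda=\E[\Lambda(\sigma)|N_\theta=\omega]$. Since the rates are affine,
\begin{equation}\label{deriv}
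\Phi'(\theta)=\int_0^T\E K(\E[X_t|N_\theta])\,dt+\int_S\dot\kappa\,(1-\E\Lambda).
\end{equation}

The quantity $I(U;N_\theta|U_0)$ is the average of $\Phi(\theta)$ computed given $(U_0,U)$, minus its average computed given $U_0$. The last term of (\ref{deriv}) cancels in this difference. Set
\[
V=\E[X_t|U_0,U,N_\theta],\qquad W=\E[X_t|U_0,N_\theta],
\]
evaluated at an independent uniform point $(t,\theta)\in[0,T]\times[0,1]$. By the tower property this is a martingale pair with the stated mean. Integrating over $\theta$ proves (\ref{id}).

Next apply the same identity to a finitely valued message $U'$, with no conditioning variable and with $\D_z$ removed. If $Y_\theta$ denotes the thinned $Y$, it reads
\[
I(U';Y)=\int_0^1\!\!\int_0^T\E\big[\phi_y(\E[X_t|U',Y_\theta])-\phi_y(\E[X_t|Y_\theta])\big]dt\,d\theta .
\]
The function $\phi_y$ is convex. By Jensen's inequality, replacing $Y_\theta$ with $N_\theta$ can only increase the first term, and the integral of the subtracted term is at least $T\phi_y(\E V)$. Taking $U'=U_0$ and $U'=(U_0,U)$ gives (\ref{by}). The proof of (\ref{bz}) is symmetric.
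\end{IEEEproof}

With $U_0$ constant, every law of $(U,X)$ on admissible waveforms satisfies
\begin{equation}\label{key}
I(U;Y)-I(U;Z)\le TC(\Gamma).
\end{equation}
Fano's inequality then gives $(1-P_e)\ln M\le TC(\Gamma)+I(U;Z)+\ln2$. Hence $C_s(\Gamma)\le C(\Gamma)$.

The remaining lemmas handle error and leakage that do not vanish. Fix a code and a law $Q$. Let $q_m$ and $q$ be densities of $P_{Z|U=m}$ and $Q$ with respect to a common measure. Suppose that, for some $\tau>0$,
\begin{equation}\label{event}
P(\mathcal E)\ge2\tau,\qquad\text{where }\mathcal E=\{D_T(Y)=U,\ q_U(Z)\le q(Z)/\tau\}.
\end{equation}
The event $\mathcal G=\{P(\mathcal E|U,X)\ge\tau\}$ then has probability at least $\tau$. Define
\[
\tilde P=P(\,\cdot\,|\mathcal G),\qquad\frac{dP^*}{d\tilde P}=\frac{1_{\mathcal E}}{P(\mathcal E|U,X)}\le\frac1\tau .
\]
Passing to $\tilde P$ changes the law of $(U,X)$ but preserves the channel. Passing from $\tilde P$ to $P^*$ preserves the law of $(U,X)$. In terms of the posterior probabilities under $\tilde P$, put
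\[
F=\ln\tilde P(U|Y)-\ln\tilde P(U|Z),\qquad\bar F=\tilde\E[F|U,X].
\]
Since $U$ takes finitely many values, $\tilde\E F^2<\infty$.

\begin{lemma}\label{change}
Under (\ref{event}), $\ \ln M\le TC(\Gamma)+4\ln(1/\tau)+\E^*[F-\bar F]$.
\end{lemma}
\begin{IEEEproof}
Applying (\ref{key}) under $\tilde P$ gives $\E^*\bar F=\tilde\E F\le TC(\Gamma)$. Decoding is correct on $\mathcal E$, so
\[
\E^*\Big[\frac1{\tilde P(U|Y)}\Big]\le\frac1\tau\,\tilde\E\Big[\frac{1\{U=D_T(Y)\}}{\tilde P(U|Y)}\Big]\le\frac1\tau .
\]
Let $\tilde q$ be the density of $Z$ under $\tilde P$. Since $\tilde P\le P/\tau$, on $\mathcal E$ we have
\[
\tilde P(U|Z)\le\frac{q_U(Z)}{M\tau\tilde q(Z)}\le\frac{q(Z)}{M\tau^2\tilde q(Z)}.
\]
As $\tilde\E[q(Z)/\tilde q(Z)]\le1$, it follows that $\E^*[\tilde P(U|Z)]\le1/(M\tau^3)$. Two applications of Jensen's inequality yield $\E^*F\ge\ln M-4\ln(1/\tau)$.
\end{IEEEproof}

\begin{lemma}\label{variance}
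Under (\ref{event}), $\ \tilde\E(F-\bar F)^2\le8e^{-2}\beta T$. Consequently $\E^*[F-\bar F]\le\sqrt{8e^{-2}\beta T/\tau}$.
\end{lemma}
\begin{IEEEproof}
The Poincar\'e inequality \cite[Theorem 18.7]{LP} states that a square integrable functional of a Poisson process $N$ with intensity $\Lambda$ satisfies
\[\operatorname{Var}F(N)\le\int_S\Lambda(\sigma)\,\E[(F(N+\sigma)-F(N))^2]\,d\sigma.\]
Apply it to $N=(Y,Z)$ given $(U,X)$. If $\sigma$ belongs to a detector in $\D_y$, then (\ref{bayes}) gives
\begin{equation}\label{addone}
F(N+\sigma)-F(N)=\ln\frac{\Lambda_1}{\Lambda_0},\qquad\Lambda_1=\tilde\E[\Lambda(\sigma)|U,Y],\quad\Lambda_0=\tilde\E[\Lambda(\sigma)|Y].
\end{equation}
Both estimates are at most $B$, and both are almost surely positive on $\{\Lambda(\sigma)>0\}$. Therefore
\[
\tilde\E\Big[\Lambda(\sigma)\ln^2\frac{\Lambda_1}{\Lambda_0}\Big]\le\sum_{i=0}^1\tilde\E\Big[\Lambda(\sigma)\ln^2\frac B{\Lambda_i}\Big]=\sum_{i=0}^1\tilde\E\Big[\Lambda_i\ln^2\frac B{\Lambda_i}\Big]\le8e^{-2}B.
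\]
The equality is the tower property, and the last step uses $r\ln^2(B/r)\le4e^{-2}B$ on $[0,B]$. The same bound holds for detectors in $\D_z$. Integrating over $S$ proves the first claim. The second follows from the Cauchy--Schwarz inequality and $dP^*/d\tilde P\le1/\tau$.
\end{IEEEproof}

\begin{lemma}\label{expo}
Assume (\ref{event}) and that all rates lie in $[\zeta,B]$, where $0<\zeta<B$. Put $L=\ln(B/\zeta)$. For $0<s\le1$,
\[
\E^*[F-\bar F]\le3\beta TLs+\frac{2L}s\ln\frac1\tau .
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{addone}), adding a photon changes $F$ by at most $L$, so moving one changes it by at most $2L$. Work under $\tilde P$ given $(U,X)$. The number $k$ of photons is Poisson with mean $\nu\le\beta T$, and given $k$ their locations are independent and identically distributed. Let $F_k$ be the conditional mean of $F$ given $k$, so that $|F_k-F_{k'}|\le L|k-k'|$.

The bounded differences inequality \cite{McD} says that a function $A$ of $k$ independent variables, changing by at most $v$ in each, satisfies $\E e^{A-\E A}\le e^{kv^2/8}$. Hence
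\[
\E e^{s(F-F_k)/L}\le\E e^{ks^2/2}=e^{\nu(e^{s^2/2}-1)}\le e^{\beta Ts^2}.
\]
With $k'$ an independent copy of $k$, Jensen's inequality and symmetry give
\[
\E e^{s(F_k-\bar F)/L}\le\E\cosh(s(k-k'))=e^{2\nu(\cosh s-1)}\le e^{2\beta Ts^2}.
\]
Average both bounds over $(U,X)$. Then apply $\E^*A\le\ln\E^*e^A\le\ln(1/\tau)+\ln\tilde\E e^A$ to each exponent and add the results.
\end{IEEEproof}

\begin{theorem}[Converse]\label{converse}
If a code and a law $Q$ satisfy $P_e+\delta_Q\le1-\eta$ with $\eta>0$, then
\begin{equation}\label{finite}
\ln M\le TC(\Gamma)+2\sqrt{\beta T/\eta}+4\ln(3/\eta).
\end{equation}
Moreover, for each $R'>C(\Gamma)$ there is a finite $A>0$, independent of $T$, $\eta$, $Q$ and the code, such that
\begin{equation}\label{expconv}
\ln M\le TR'+A\ln(3/\eta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
For each $m$, the event $\{q_m>3q/\eta\}$ has $Q$-probability at most $\eta/3$. Thus
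\[\Pr(q_U(Z)>3q(Z)/\eta)\le\delta_Q+\eta/3,\]
and (\ref{event}) holds with $\tau=\eta/3$. Lemmas \ref{change} and \ref{variance} give (\ref{finite}), since $24e^{-2}<4$.

For (\ref{expconv}), add independent dark counts of rate $\zeta\in(0,1]$ to every detector, and keep the encoder and decoder. Apply the same operation to $Q$, so that $\delta_Q$ does not increase. As above, with probability at least $2\eta/3$ the original $Y$ is decoded correctly and the eavesdropper's new output satisfies $q_U\le3q/\eta$, with the new densities. Independently of this event, the legitimate receiver gets no added count with probability at least $e^{-d\zeta T}$. The new channel therefore satisfies (\ref{event}) with $\tau=(\eta/3)e^{-d\zeta T}$.

Let $C^\zeta(\Gamma)$ be (\ref{C}) for the rates $r_j+\zeta$, and let $L=\ln((B+\zeta)/\zeta)$. Lemmas \ref{change} and \ref{expo} with $s=\sqrt\zeta$ give
\[
\ln M\le T\Big[C^\zeta(\Gamma)+3d(B+\zeta)L\sqrt\zeta+4d\zeta+2dL\sqrt\zeta\Big]+\Big(4+\frac{2L}{\sqrt\zeta}\Big)\ln\frac3\eta .
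\]
As $\zeta\to0$, the new function $K$ converges uniformly to the original one, so the bracket tends to $C(\Gamma)$. Fix $\zeta$ for which it is at most $R'$.
\end{IEEEproof}

Inequality (\ref{finite}) gives the upper bound in Theorem \ref{general}(b). Inequality (\ref{expconv}) with $C(\Gamma)<R'<R$ gives part (c). This completes the proof of Theorem \ref{general}.

\section{Rate-Equivocation Region}
In this section $\Gamma=\infty$. Besides $U$, the transmitter has an independent uniform message $U_0\in\{1,\dots,M_0\}$. The legitimate receiver decodes both messages, and the eavesdropper decodes $U_0$.

\begin{definition}
A triple $(R_0,R,R_e)$ with $R_0\ge0$ and $0\le R_e\le R$ is \emph{achievable} if, for each $\epsilon>0$ and all large $T$, some code has both error probabilities at most $\epsilon$ and
\[
\ln M_0\ge(R_0-\epsilon)T,\qquad\ln M\ge(R-\epsilon)T,\qquad H(U|Z)\ge(R_e-\epsilon)T.
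\]
\end{definition}

\begin{theorem}\label{bcc}
For every channel of Section II with $\Gamma=\infty$, such a triple is achievable if and only if some martingale pair satisfies
\begin{align*}
R_e&\le\E[K(V)-K(W)],\\
R_0&\le\min\{J_y(W),J_z(W)\},\\
R_0+R&\le J_y(V)-J_y(W)+\min\{J_y(W),J_z(W)\}.
\end{align*}
\end{theorem}

For the scalar channel, the degraded case with $R_0=0$ is due to \cite{LW}, and the case $R_e=0$ is the problem of degraded message sets solved in \cite{SW}.

When $R_0=0$, the region is the union over martingale pairs of
\begin{equation}\label{slice}
R\le J_y(V),\qquad R_e\le\E[K(V)-K(W)].
\end{equation}
Indeed, the two descriptions agree if $J_y(W)\le J_z(W)$. Otherwise, replacing $W$ by its mean enlarges (\ref{slice}) and makes them agree. For the scalar channel, three intensity levels are enough, as proved in Appendix B.

\begin{theorem}\label{three}
Consider the scalar channel with $\Gamma=\infty$ and $R_0=0$. If $\lambda_z/A_z\le\lambda_y/A_y$, a pair $0\le R_e\le R$ is achievable if and only if, for some $a,p,q\in[0,1]$ and $w=(1-p)a+p$,
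\begin{align*}
R&\le(1-q)\phi_y(0)+q\big[(1-p)\phi_y(a)+p\phi_y(1)\big]-\phi_y(qw),\\
R_e&\le q\big[(1-p)K(a)+pK(1)-K(w)\big].
\end{align*}
If $\lambda_z/A_z>\lambda_y/A_y$, the same holds with the functions $\phi_y(x)$ and $K(x)$ replaced by $\phi_y(1-x)$ and $K(1-x)$.
\end{theorem}

The rest of this section proves Theorem \ref{bcc}.

\subsection{Direct result}
By Lemma \ref{compact}, we may take $(W,V)$ finitely valued. Hold the input at a value of $V$ on each slot of length $\Delta$. Let $\bar Y$ and $\bar Z$ record which detectors of each receiver fire in a slot. This defines a finite memoryless broadcast channel. By \cite[Theorem 1]{CK}, it achieves all nonnegative rates per slot with $R_e\le R$ and
\begin{align*}
R_e&\le I(V;\bar Y|W)-I(V;\bar Z|W),\\
R_0&\le\min\{I(W;\bar Y),I(W;\bar Z)\},\\
R_0+R&\le I(V;\bar Y|W)+\min\{I(W;\bar Y),I(W;\bar Z)\}.
\end{align*}
If $R_e=0$, the first constraint can be omitted, by superposition coding \cite{KM}.

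Given $V=x$, detector $j$ alone fires with probability $\Delta r_j(x)+O(\Delta^2)$, and two or more fire with probability $O(\Delta^2)$. The same is true given $W=x$, since the rates are affine. In either case, the conditional entropy of $\bar Y$ is
\[
\Delta(1-\ln\Delta)\sum_{j\in\D_y}r_j(x)-\Delta\phi_y(x)+o(\Delta).
\]
The unconditional entropy has this form with $x=\E V$. The affine terms cancel, so $I(V;\bar Y)=\Delta J_y(V)+o(\Delta)$ and $I(W;\bar Y)=\Delta J_y(W)+o(\Delta)$. The same holds for $\bar Z$. After division by $\Delta$, the three bounds converge to those of the theorem.

It remains to give the eavesdropper its full output. The input is constant on each slot, so the photon counts are a sufficient statistic. A count $k$ is determined by its firing indicator and $(k-1)^+$. The latter is a nonnegative integer of mean $O(\Delta^2)$, so its entropy is $O(\Delta^2\ln(1/\Delta))$ by comparison with a geometric law. Revealing all these variables lowers the equivocation per unit time by $O(\Delta\ln(1/\Delta))$, for any code. Letting $\Delta\to0$ proves achievability.

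\subsection{Converse}
Take a sequence of codes with $T\to\infty$ and vanishing error probabilities, and apply Lemma \ref{interp} to each. Fano's inequality and (\ref{by}) show that $\ln(M_0M)=O(T)$, so all Fano terms are $o(T)$. From (\ref{by}) and (\ref{bz}),
\[
\ln M_0\le T\min\{J_y(W),J_z(W)\}+o(T),\qquad\ln(M_0M)\le TJ_y(V)+o(T).
\]
From (\ref{id}) and (\ref{bz}),
\begin{align*}
\ln(M_0M)&\le I(U;Y|U_0)+I(U_0;Z)+o(T)\\
&=T\,\E[K(V)-K(W)]+I(U_0,U;Z)+o(T)\\
&\le T[J_y(V)-J_y(W)+J_z(W)]+o(T).
\end{align*}
Finally,
\begin{align*}
H(U|Z)&\le I(U;Y|U_0)-I(U;Z|U_0)+H(U|Y,U_0)+H(U_0|Z)\\
&=T\,\E[K(V)-K(W)]+o(T).
\end{align*}
By the compactness in Lemma \ref{compact}, a subsequence of these bounds converges to the bounds of a single martingale pair.\hfill$\blacksquare$

\section{Fading Channels}
A channel state $h=(r_j)$ is a family of nonnegative affine rate functions on $\X$, and $\|h\|$ denotes its largest rate. Let $C_h$ be the value of $C(\infty)$ in state $h$.

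Suppose that the state follows a measurable, stationary and ergodic process $(h_t)$, whose paths are bounded on bounded intervals. The process is independent of the message and of the encoder's randomness. Both receivers know its path, which is counted as part of their outputs.

\begin{theorem}\label{fading}
In this model with $\Gamma=\infty$, the secrecy capacity is $\E C_{h_0}\in[0,\infty]$. This holds whether the transmitter knows the whole path in advance or only the current state.
\end{theorem}
\begin{IEEEproof}
Given the path, the proof of (\ref{id}) applies with $K$ replaced at time $t$ by the function $K$ of state $h_t$. For each $(t,\theta)$, the integrand is at most $C_{h_t}$. Averaging over the path gives $I(U;Y|h)-I(U;Z|h)\le T\,\E C_{h_0}$, and Fano's inequality yields the converse.

For achievability, choose a weakly dense sequence $\rho_1,\rho_2,\dots$ of finitely supported laws on $\X$, with $\rho_1$ a point mass. Fix $k$. If $\|h\|\le k$, let $i(h)$ be the first index $i\le k$ maximizing $J_y(\rho_i)-J_z(\rho_i)$ in state $h$. Otherwise put $i(h)=1$. Let $\bar J_u$ be the expectation of $J_u(\rho_{i(h_0)})$, computed in state $h_0$. By weak continuity and monotone convergence, $\bar J_y-\bar J_z$ increases to $\E C_{h_0}$ as $k\to\infty$.

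Use the ensemble of Section III with $\xi=(\xi^1,\dots,\xi^k)$, where the $\xi^i\sim\rho_i$ are independent, and with $x(t,\xi)=\xi^{i(h_t)}$. This rule uses only the current state. When $\|h_t\|>k$ the input is deterministic, so photons at those times do not affect the information densities. The proof of Lemma \ref{tails} therefore applies to each path with $B=k$, and with a slot length independent of the path.

For small $\epsilon>0$, take $L_y=T(\bar J_y-\epsilon)$, $L_z=T(\bar J_z+\epsilon)$ and $g=\epsilon T$. By the ergodic theorem, $L_y\le I_y$ and $L_z\ge I_z$ with probability tending to one. On those paths (\ref{ensemble}) holds. The arrays are drawn independently of the path, so one choice of arrays has vanishing error and leakage on average over the path. By (\ref{tvmi}), $I(U;Z|h)=o(T)$. The rate $\bar J_y-\bar J_z-7\epsilon$ is thus achievable whenever it is positive. Let $\epsilon\to0$ and then $k\to\infty$.
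\end{IEEEproof}

For scalar channels, Theorem \ref{scalar} evaluates $C_h$ in every state with positive gains.

\section{Conclusion and Discussion}
Under a peak constraint alone, the secrecy capacity of the continuous-time Poisson wiretap channel is the largest gap between $K$ and its concave envelope. For convex $K$ on $[0,1]$, the envelope is a chord, and the formulas of \cite{LW,SW} are recovered. The general formula settles the non-degraded and MIMO capacity questions raised in \cite{LW}, and the fading question when all terminals know the state.

Three matters are left open. Our codes are random, whereas those of \cite{LW} are explicit. We bound the remainder in Theorem \ref{general}(b) but do not identify its coefficient. Finally, we do not treat fading that is unknown to the transmitter. In that setting the estimates $V$ and $W$ in the converse can depend on the state although the input cannot, so the upper bound need not be achievable.

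\appendices
\section{Proof of Theorem \ref{scalar}}
\begin{lemma}\label{envelope}
Let $f$ be continuous on $[0,1]$ and differentiable on $(0,1)$. Suppose that it is strictly concave on $[0,x_0]$ and strictly convex on $[x_0,1]$, where $0\le x_0\le1$. There is $a\in[0,x_0]$ such that the unique law of mean $x$ maximizing $\E f$ is the point mass at $x$ when $x\le a$, and the law on $\{a,1\}$ when $x\ge a$. The envelope $\hat f$ is differentiable on $(0,1)$.

If $0<x_0<1$, then $a<x_0$, and $a>0$ if and only if $f'(0^+)>f(1)-f(0)$. In that case $a$ is the unique root in $(0,1)$ of $f(a)+(1-a)f'(a)=f(1)$.
\end{lemma}
\begin{IEEEproof}
If $x_0\in\{0,1\}$, take $a=x_0$. Otherwise, the function $\psi(x)=f(x)+(1-x)f'(x)-f(1)$ is continuous, strictly decreasing on $(0,x_0]$ by strict concavity, and negative on $[x_0,1)$ by strict convexity. It has a zero, necessarily unique, exactly when $\psi(0^+)>0$. Let $a$ be this zero, or $0$ if there is none.

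The slope $(f(1)-f(x))/(1-x)$ has derivative $-\psi(x)/(1-x)^2$, so its unique minimum on $[0,1)$ is at $a$. The line through $(a,f(a))$ and $(1,f(1))$ thus lies strictly above $f$ except at $a$ and $1$. This proves the claim for $x\ge a$.

For $0<x<a$, the tangent at $x$ lies strictly above $f$ on $[0,x_0]\setminus\{x\}$, and also at $1$ because $\psi(x)>0$. By convexity it lies strictly above $f$ on $[x_0,1]$. This proves the claim for such $x$, and $x=0$ is trivial. If $a>0$, the two pieces of $\hat f$ have equal slopes at $a$, since $\psi(a)=0$.
\end{IEEEproof}

If $\ell(0),\ell(1)\le0$, then $K$ is concave, and Theorem \ref{general} gives $C_s(\Gamma)=0$. Otherwise, since $\ell$ is affine, $K$ has one of three shapes: strictly convex, strictly concave and then strictly convex, or strictly convex and then strictly concave. Let $x_0$ be the inflection point in the last two cases. Applying Lemma \ref{envelope} to $K(x)$ or $K(1-x)$ gives exactly the levels $a,b$ of the theorem. It also shows that $G$ vanishes outside $(a,b)$, and that on $(a,b)$ it is positive and equals the bracket in (\ref{avg}).

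\textbf{The peak constraint:} If $K$ is strictly convex, then $G$ is strictly concave and has one critical point. If $K$ is concave and then convex, $G$ is strictly convex on $[a,x_0]$ with $G'(a^+)\ge0$, and strictly concave on $[x_0,1]$. Again it has exactly one critical point in $(a,b)$. The third shape follows by reflection. This critical point is $\alpha^*$, and (\ref{CG}) gives
\begin{align*}
C_s&=G(\alpha^*)=K(a)+(\alpha^*-a)K'(\alpha^*)-K(\alpha^*)\\
&=(A_y-A_z)(\alpha^*-a)+(A_za+\lambda_z)\ln\frac{A_z\alpha^*+\lambda_z}{A_za+\lambda_z}-(A_ya+\lambda_y)\ln\frac{A_y\alpha^*+\lambda_y}{A_ya+\lambda_y}.
\end{align*}
For $a=0$ this is (\ref{closed}). For $a>0$ it differs from (\ref{closed}) by $a(K'(a)-K'(\alpha^*))$, which is zero by tangency.

In case 3, $\hat K$ is the chord over $[0,1]$, so $C_s$ equals (\ref{ook}). In cases 1 and 2, uniqueness in Lemma \ref{envelope} shows that each on-off law of mean $\alpha\in(0,1)$ gives strictly less than $G(\alpha)\le C_s$. The means $0$ and $1$ give zero. Hence (\ref{ook}) is strictly below $C_s$.

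\textbf{The average constraint:} In (\ref{CG}), let $W=x$ with probability $\min\{1,\Gamma/x\}$ and $W=0$ otherwise. This shows that $C_s(\Gamma)$ is at least (\ref{avg}). For the reverse inequality, any nondecreasing concave majorant $\bar G$ of $G$ satisfies $C_s(\Gamma)\le\bar G(\Gamma)$, by Jensen's inequality.

If $K$ is convex near zero, then $G$ is concave on $[0,\alpha^*]$, and we take $\bar G(x)=G(\min\{x,\alpha^*\})$. Otherwise, $G$ is convex on $[0,x_0]$ with $G(0)=0$, so $G(x)/x$ has a maximizer $x_1\in[x_0,\alpha^*]$. At this point $G'(x_1)=G(x_1)/x_1$. We then take $\bar G(x)=xG(x_1)/x_1$ for $x\le x_1$, and $\bar G(x)=G(\min\{x,\alpha^*\})$ for $x\ge x_1$. In both cases $\bar G$ is a nondecreasing concave majorant, and $\bar G(\Gamma)$ is one of the values in (\ref{avg}). This completes the proof.\hfill$\blacksquare$

For the example in Section II, suppose $\lambda_z=0<\lambda_y$ and $C_s>0$. Expression (\ref{ook}) is positive exactly when $K$ falls below its chord somewhere. By Lemma \ref{envelope} applied to $-K(1-x)$, this is equivalent to $K'(1)>K(1)-K(0)$, which simplifies to $A_z<A_y-\lambda_y\ln(1+A_y/\lambda_y)$.

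\section{Proof of Theorem \ref{three}}
The bounds in the theorem are (\ref{slice}) for the following compact family of martingale pairs. With probability $1-q$, $W=V=0$. With probability $q$, $W=w$ and $V\in\{a,1\}$. We must show that this family dominates every martingale pair.

If $\lambda_z/A_z=\lambda_y/A_y$, then $K$ is a multiple of $\phi_y$ plus an affine function. For a fixed mean, both bounds in (\ref{slice}) are maximized by $V\in\{0,1\}$, with $W$ constant if $K$ is convex and $W=V$ otherwise. These pairs belong to the family.

Now let $\lambda_z/A_z<\lambda_y/A_y$, so that $\phi_z''/\phi_y''$ is strictly decreasing. For $\mu\ge0$, the function $K_\mu=K+\mu\phi_y$ satisfies Lemma \ref{envelope} with a point $x_\mu\in[0,1]$, and $x_\mu\le x_0$. Let $a_\mu\le x_\mu$ be the level given by that lemma.

Fix the mean $\E V$ and $\mu>0$, and consider a pair maximizing
\[
\mu\,\E\phi_y(V)+\E[K(V)-K(W)]=\E[K_\mu(V)-K(W)].
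\]
Given $W$, the law of $V$ must be the unique maximizer for $K_\mu$. The law of $W$ must then maximize $\E f(W)$, where $f=\hat K_\mu-K$.

The function $f$ equals $\mu\phi_y$ on $[0,a_\mu]$, and an affine function minus $K$ on $[a_\mu,1]$. It is differentiable on $(0,1)$, and $a_\mu\le x_0$. Hence it is strictly convex on $[0,x_0]$ and strictly concave on $[x_0,1]$. By Lemma \ref{envelope} applied to $f(1-x)$, the variable $W$ is supported on $\{0,w\}$ for some $w\ge x_0\ge a_\mu$. Given $W=w$, the variable $V$ lies in $\{a_\mu,1\}$. Every maximizer therefore belongs to the family.

For the fixed mean, the points $(J_y(V),\E[K(V)-K(W)])$ form a compact convex planar set, by Lemma \ref{compact}. Its undominated points form either a single point or the graph of a continuous, strictly decreasing concave function. The single point, or each interior point of the graph, maximizes the weighted sum above for some $\mu>0$. The endpoints of the graph are attained too, because the family is compact. Every point is thus dominated by a member of the family.

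If $\lambda_z/A_z>\lambda_y/A_y$, the ratio $\phi_z''/\phi_y''$ is strictly increasing, and the same argument applies after the reflection $x\mapsto1-x$.\hfill$\blacksquare$

\end{document}
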